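\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\title{\bf\Large On the Undecidability of the $O(1/N)$ Convergence of the Second-order Recurrence Formula with a General Stochastic Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \cite{nak2}, Nakagawa, Takei and Hara studied the recurrence formula $z_i^{N+1}=z_i^N(1-\sum_{i'}q_{ii'}z_{i'}^N)$, $0<z_i^0\leq1/2$, as a model of slow convergence in the Arimoto-Blahut algorithm. They proved $Nz_i^N\to1$ for every stochastic matrix $q$ with $q_{ii}>1/2$ and asked how far their assumptions can be weakened. We show that $1/2$ is the threshold of decidability. If $q$ is regular (invertible) and $q_{ii}\geq1/2$, the conclusion still holds. For every $\delta<1/2$, no algorithm decides whether it holds for all initial vectors, even for regular positive rational stochastic matrices of one fixed size with $q_{ii}>\delta$. Nor does any finite system of polynomial or exponential inequalities characterize it. The same proof shows that global stability of competitive Lotka-Volterra equations is undecidable. The matrices that we construct do not come from channels. For those that come from channels of full row rank, a symmetry makes the diagonal condition unnecessary.
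\end{abstract}

\section{Introduction}
In \cite{nak1}, slow convergence of the Arimoto-Blahut algorithm was studied through a second-order recurrence formula, under a conjecture consisting of infinitely many inequalities. In \cite{nak2}, the formula was considered for an arbitrary stochastic coefficient matrix $q$, and the conjecture was replaced by the finitely many inequalities $q_{ii}>1/2$. Only $109$ of the $6545$ channels tested there met all the assumptions, and the authors posed the problem of reducing the assumptions as far as possible. The best conceivable answer would be a checkable necessary and sufficient condition on $q$.

This paper proves that, for general stochastic matrices, no such condition exists. Once the diagonal entries are allowed to fall below $1/2$, by however little, the convergence asserted in \cite{nak2} becomes undecidable in a fixed large dimension. After rescaling, the recurrence formula approaches a competitive Lotka-Volterra equation. We obtain the same impossibility for the classical problem of characterizing global stability of such equations.

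A complete criterion must therefore use structure that a general stochastic matrix lacks. For channels of full row rank this structure is a symmetry, and we record the short classical argument that exploits it. Our results concern the recurrence formula and the Lotka-Volterra equation. We do not claim that anything about the Arimoto-Blahut algorithm itself is undecidable.

\section{Arimoto-Blahut algorithm and the recurrence formula}
\subsection{Channel matrix and type of index}
Let $\Phi$ be a channel matrix with linearly independent rows $P^1,\dots,P^m$ and no zero column. The algorithm \cite{ari,bla} takes $\lambda_i^{N+1}$ proportional to $\lambda_i^N\exp D(P^i\|\bm\lambda^N\Phi)$, and converges to the input distribution $\bm\lambda^\ast$ that achieves the capacity $C$. Put $Q^\ast=\bm\lambda^\ast\Phi$. An index $i$ is of type I if $\lambda_i^\ast>0$, of type II if $\lambda_i^\ast=0$ and $D(P^i\|Q^\ast)=C$, and of type III otherwise.

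In \cite{nak1,nak2}, the Taylor expansion of the algorithm in $\bm\mu=\bm\lambda-\bm\lambda^\ast$ is cut off after the second order, and $\bm\mu$ is restricted to the left eigenspace of the Jacobian matrix for the eigenvalue $1$. The type-II components then obey
\begin{align}
\mu_i^{N+1}=\mu_i^N+\mu_i^N\sum_{i'}r_{ii'}\mu_{i'}^N.\label{eq:mu}
\end{align}
We need one property of $R=(r_{ii'})$. Let $\Gamma_{ii'}=\sum_jP^i_jP^{i'}_j/Q^\ast_j$, a positive definite Gram matrix. By \cite[Theorem 1]{nak1}, the eigenspace is given by $\mu_i=0$ for type III and $\sum_{i'}\Gamma_{ii'}\mu_{i'}=0$ for type I. By \cite[Theorem 6]{nak1}, the quadratic term for a type-II index is then $-\mu_i\sum_{i'}\Gamma_{ii'}\mu_{i'}$. Hence
\begin{align}
-R=\Gamma_{\rm II,II}-\Gamma_{\rm II,I}\Gamma_{\rm I,I}^{-1}\Gamma_{\rm I,II}
\quad\text{is symmetric and positive definite.}\label{eq:schur}
\end{align}

\subsection{Canonical form}
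From now on, vectors are columns, $\bm1$ is the all-one vector, and products and functions of real vectors are taken componentwise. Put $\bm\sigma=-R^{-1}\bm1$. The assumptions in \cite{nak2} are: (i) $r_{ii'}\leq0$; (ii) $R$ is regular; (iii) $\sigma_i>0$; (iv) $-r_{ii}\sigma_i>1/2$. Under (iii), the substitution $z_i=\mu_i/\sigma_i$, $q_{ii'}=-r_{ii'}\sigma_{i'}$ gives $q\bm1=\bm1$ and
\begin{align}
z_i^{N+1}=z_i^N-z_i^N\sum_{i'=1}^hq_{ii'}z_{i'}^N,\qquad i=1,\dots,h.\label{eq:rec}
\end{align}
Assumption (i) says that $q$ is stochastic, and (iv) says that $q_{ii}>1/2$.

We call a stochastic matrix $q$ {\it convergent} if $Nz^N\to\bm1$ for every $z^0\in(0,1/2]^h$. The main theorem of \cite{nak2} states that every stochastic matrix with $q_{ii}>1/2$ for all $i$ is convergent. Along with (\ref{eq:rec}) we consider the Lotka-Volterra equation
\begin{align}
\dot x_i=x_i\bigl(1-(qx)_i\bigr),\qquad x_i>0,\quad i=1,\dots,h.\label{eq:LV}
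\end{align}

\subsection{Related works}
Exponential convergence of the algorithm is treated in \cite{ari,yu,nak1}. For (\ref{eq:LV}), the standard sufficient condition for global stability uses Volterra's Lyapunov function \cite{goh,hof}. Our Theorem \ref{th:pos} is an application of it. Lotka-Volterra systems can be chaotic \cite{koz}, and reachability from a given initial point is undecidable for the closely related replicator equation \cite{and}. Positivity of a given orbit of a quadratic map is also undecidable \cite{pos}. Our problem differs from these in that every orbit has to be controlled.

Undecidability of global stability is known for piecewise affine saturated maps \cite{blo}. Arnold \cite{arn} asked whether stability of an equilibrium of a rational polynomial vector field is decidable, and Il'yashenko \cite{ily} ruled out analytic criteria. Theorem \ref{th:main}(c) answers Arnold's question negatively within the narrow class (\ref{eq:LV}). We claim no priority for unrestricted polynomial vector fields.

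Three ideas in the proof have precedents. Testing integrality with sines goes back to Richardson \cite{ric}. Trigonometric vector fields are lifted to systems of low degree by means of characters in \cite{tor}. Prescribing a Taylor expansion on a center manifold is the method of Pol\'a\v cik \cite{pol}.

\section{Convergence speed of the order $O(1/N)$}
\subsection{Results}
We begin with the cases in which convergence always holds.

\begin{theorem}\label{th:pos}
{\rm(a)} A regular stochastic matrix with $q_{ii}\geq1/2$ for all $i$ is convergent.

{\rm(b)} Let $q$ come from a channel with linearly independent rows that satisfies {\rm(iii)}. Then $Nz^N\to\bm1$ for every sufficiently small positive $z^0$. If {\rm(i)} also holds, then $q$ is convergent.
\end{theorem}

Let $\mathcal Q(h,\delta)$ be the set of regular $h\times h$ stochastic matrices whose entries are all positive and whose diagonal entries exceed $\delta$. Our goal is the following theorem.

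\begin{theorem}\label{th:main}
There is an integer $h$ such that the following holds for every $\delta<1/2$.

{\rm(a)} The set of convergent rational matrices in $\mathcal Q(h,\delta)$ is not recursively enumerable. In particular, no algorithm decides whether a rational matrix in $\mathcal Q(h,\delta)$ is convergent.

{\rm(b)} The set of convergent matrices in $\mathcal Q(h,\delta)$ cannot be defined by a finite Boolean combination of inequalities built from real polynomials, $\exp$ and $\log$, even if quantifiers over auxiliary real variables are allowed.

{\rm(c)} Both statements remain true if ``convergent'' is replaced by any one of these properties: $Nz^N$ has some limit for every $z^0\in(0,1/2]^h$; every solution of {\rm(\ref{eq:LV})} tends to $\bm1$; the equilibrium $\bm1$ of {\rm(\ref{eq:LV})} is Lyapunov stable.
\end{theorem}

We use the solution of Hilbert's tenth problem.

\medskip
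\noindent{\bf Theorem A} (Davis, Putnam, Robinson, Matiyasevich \cite{mat}) {\it There is a polynomial $\mathcal P(a,n_1,\dots,n_k)$ with integer coefficients such that
\[
\mathcal A=\{a\in\mathbb N:\ \mathcal P(a,n)=0\text{ for some }n\in\Z^k\}
\]
is recursively enumerable and its complement is not.}
\medskip

We fix this $\mathcal P$ and deduce Theorem \ref{th:main} from the next statement.

\begin{theorem}\label{th:family}
There are integers $h$ and $a_0$ with the following property. For every $\delta<1/2$ there is a matrix $q(s)$ with entries in $\Q[s]$ such that $q(s)\in\mathcal Q(h,\delta)$ for $0\leq s\leq1$, and such that for every integer $a\geq a_0$ and $q=q(1/a)$:

{\rm(a)} if $a\notin\mathcal A$, then $q$ is convergent, and $\bm1$ is globally asymptotically stable for {\rm(\ref{eq:LV})};

{\rm(b)} if $a\in\mathcal A$, then $Nz^N$ has no limit for a nonempty open set of $z^0\in(0,1/2]^h$, some solution of {\rm(\ref{eq:LV})} has no limit, and $\bm1$ is unstable.
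\end{theorem}

Indeed, $a\mapsto q(1/a)$ is computable, which gives Theorem \ref{th:main}(a). Both $\mathcal A$ and its complement are infinite, so $\{s\in[0,1]:q(s)\text{ is convergent}\}$ has infinitely many connected components. A subset of $\R$ defined as in Theorem \ref{th:main}(b) has finitely many, by Wilkie's theorem \cite{wil}. This gives (b), and the same arguments give (c).

Theorem \ref{th:family} is proved in three steps. Section \ref{sec:torus} encodes $\mathcal P$ in a flow on a torus. Section \ref{sec:cubic} turns this flow into a cubic vector field. Section \ref{sec:matrix} realizes that field at the point $\bm1$ of a system (\ref{eq:LV}) in which every orbit comes close to $\bm1$.

\subsection{Connecting the points by line segments}
An {\it approximate solution} of (\ref{eq:LV}) is a bounded, positive, continuous and piecewise $C^1$ function $x(t)$ with
\[
\frac{d}{dt}\log x=\bm1-qx+o(1),\qquad t\to\infty.
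\]
As in \cite{nak2}, we pass to continuous time by a polyline, here in logarithmic coordinates.

\begin{lemma}\label{le:poly}
Let $z^N$ be a positive solution of {\rm(\ref{eq:rec})}, let $N_0\geq1$, and suppose that $x^N=(N+N_0)z^N$ is bounded by $K$. Let $\log x(t)$ be the polyline with value $\log x^N$ at $t_N=\log(N+N_0)$. Then $\frac{d}{dt}\log x=\bm1-qx+O(e^{-t})$ for large $t$, with constants that depend only on $q$ and $K$. If $q$ is stochastic, $q_{ii}>0$ and $z^0\in(0,1/2]^h$, then $0<x_i^N\leq\max(x_i^0,1/q_{ii})$.
\end{lemma}
\begin{proof}
With $\ell=t_{N+1}-t_N=(N+N_0)^{-1}+O((N+N_0)^{-2})$, we have
\[
\log x_i^{N+1}-\log x_i^N=\ell+\log\Bigl(1-\frac{(qx^N)_i}{N+N_0}\Bigr)=\ell\bigl(1-(qx^N)_i\bigr)+O(\ell^2).
\]
This gives the first assertion. In the stochastic case $z^N$ stays in $(0,1/2]^h$, and $z_i^{N+1}\leq z_i^N(1-q_{ii}z_i^N)$. Hence $1/z_i^N\geq1/z_i^0+q_{ii}N$.
\end{proof}

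\begin{proof}[Proof of Theorem \ref{th:pos}]
We first find $\Lambda={\rm diag}(d_i)$ with $d_i>0$ such that ${}^ty\Lambda qy>0$ for $y\neq0$. In case (b), take $d_i=\sigma_i$ and use (\ref{eq:schur}).

In case (a), write $q=(I+T)/2$ with $T$ stochastic. Order the indices so that $T$ is block triangular, each diagonal block being irreducible or of size one. Such a block $T'$ has a Perron root $\lambda\leq1$ and positive left and right eigenvectors $l,r$. With $d_i=l_i/r_i$ and $y_i=r_iv_i$,
\[
{}^ty\Lambda(I+T')y=(1-\lambda)\sum_il_ir_iv_i^2+\frac12\sum_{i,i'}l_iT'_{ii'}r_{i'}(v_i+v_{i'})^2.
\]
If this vanishes for some $y\neq0$, then $\lambda=1$ and $T'y=-y$, contrary to regularity. So each block has suitable weights. Multiplying the weights of successive blocks by widely separated constants gives $\Lambda$.

Now $Z^N=\sum_id_iz_i^N$ satisfies $Z^{N+1}\leq Z^N-c(Z^N)^2$ for some $c>0$. The vectors $z^N$ stay positive if $q$ is stochastic or if $Z^0$ is small. Hence $Nz^N$ is bounded, and Lemma \ref{le:poly} gives an approximate solution. For $V=\sum_id_i(x_i-1-\log x_i)$ we get $\dot V=-{}^t(x-\bm1)\Lambda q(x-\bm1)+o(1)$. For each $\varepsilon>0$, this is eventually below a negative constant wherever $V\geq\varepsilon$. Therefore $V\to0$.
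\end{proof}

\section{A flow on a torus that detects integer solutions}\label{sec:torus}
Let $\mathbb T=(\R/2\pi\Z)^{2k+1}$, with points $\theta=(\phi_0,\phi_1,\dots,\phi_k,\psi_1,\dots,\psi_k)$. Put
\[
s=1/a,\qquad n_j=\tan\psi_j,\qquad \chi=\Bigl(s\prod_{j=1}^k\cos^2\psi_j\Bigr)^p.
\]
Thus $1/\chi=(a\prod_j(1+n_j^2))^p$. Fix the integer $p$ so large that $\chi n_j$ and $\chi\mathcal P(a,n)$ are polynomials in $s,\cos\psi_j,\sin\psi_j$, and that for $a\geq2$
\begin{align}
1+n_j^2\leq1/\chi,\qquad |\mathcal P(a,n)-\mathcal P(a,n')|\leq|n-n'|/\chi\quad\text{if }|n-n'|\leq1.\label{eq:chi}
\end{align}
Define a vector field $F=F_s$ and a function $G=G_s$ on $\mathbb T$ by
\begin{align*}
\dot\phi_0&=\chi(\chi^{20}+\sin^2\phi_0),\\
\dot\phi_j&=\chi n_j(\chi^{20}+\sin^2\phi_0)-\chi^{15}\sin2\phi_j,\\
\dot\psi_j&=-\chi^{19}\cos^2\psi_j\,\sin2\phi_j,\qquad j=1,\dots,k,\\
G&=\chi^{24}\Bigl(\chi^4\bigl(1-2\mathcal P(a,n)^2\bigr)-\sum_{j=1}^k\sin^2\phi_j\Bigr).
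\end{align*}
These are trigonometric polynomials with coefficients in $\Q[s]$.

The angle $\phi_0$ is a clock that spends most of its time near $\pi\Z$. The angle $\phi_j$ turns $n_j$ times as fast, so $\sin^2\phi_j$ can be small on average only if $n_j$ is nearly an integer. The terms with $\sin2\phi_j$ form a phase-locked loop, which holds $n_j$ near an integer against perturbations.

A {\it path} is a continuous, piecewise $C^1$ curve. The {\it defect} of a path in $\mathbb T$ is $\Delta=\dot\theta-F(\theta)$. In this section, implied constants depend only on $\mathcal P$ and $p$. We assume $a\geq a_0$ with $a_0$ large, so that $\chi\leq1/a_0$ is uniformly small.

Let $\bar n\in\R^k$, and let $\epsilon$ be the value of $\chi$ at $\bar n$. An {\it episode} at $\bar n$ is a piece of a path that starts with $|n-\bar n|\leq\epsilon^6$, has duration at most $10\epsilon^{-11}$, and satisfies $\int|\Delta|\,dt\leq10\epsilon^{13}$. On an episode that starts at $t_0$, we use the time $\tau=\epsilon^{11}(t-t_0)\in[0,10]$ and real lifts of the angles.

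\begin{lemma}\label{le:episode}
On an episode, $n=\bar n+O(\epsilon^6)$ and $\chi=\epsilon(1+O(\epsilon^6))$. There is an increasing function $\varphi=\phi_0+O(\epsilon^{13})$ such that
\begin{align}
d\varphi/d\tau&=(1+O(\epsilon^3))(\epsilon^{10}+\epsilon^{-10}\sin^2\varphi),\label{eq:clock}\\
[\phi_j]&=\int n_j\,d\varphi-\epsilon^4\int\sin2\phi_j\,d\tau+O(\epsilon^{10}),\label{eq:phase}\\
[n_j]&=-\epsilon^8\int\sin2\phi_j\,d\tau+O(\epsilon^{12}).\label{eq:freq}
\end{align}
Here $[\,\cdot\,]$ is the increment over any subinterval, and the integrals are over that subinterval. An increase of $\varphi$ by $\pi$ takes $\tau$-time $\pi+O(\epsilon^3)$.
\end{lemma}
\begin{proof}
By (\ref{eq:chi}), $\dot n_j=-\chi^{19}\sin2\phi_j+O(|\Delta|/\chi)$. As long as $\epsilon/2\leq\chi\leq2\epsilon$, the vector $n$ therefore moves by $O(\epsilon^8)$. Since $|\partial\log\chi/\partial n_j|\leq p$, a continuity argument gives the first two estimates, and then (\ref{eq:freq}).

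Let $\varphi$ be $\phi_0$ minus the integral of the $\phi_0$-component of $\Delta$. Then $\dot\varphi=\chi(\chi^{20}+\sin^2\phi_0)$, which gives (\ref{eq:phase}). It also gives (\ref{eq:clock}), because $(\epsilon^{20}+\sin^2\varphi)^{1/2}$ is $1$-Lipschitz in $\varphi$ and at least $\epsilon^{10}$. Finally,
$\int_0^\pi(\epsilon^{10}+\epsilon^{-10}\sin^2\varphi)^{-1}d\varphi=\pi(1+\epsilon^{20})^{-1/2}$.
\end{proof}

\begin{lemma}\label{le:no}
If $a\notin\mathcal A$, there is a $1$-Lipschitz function $U:\mathbb T\to[0,1]$ such that $\frac{d}{dt}U(\theta)\leq-G(\theta)+|\Delta|$ almost everywhere along every path.
\end{lemma}
\begin{proof}
We first show that $\int G\,dt\leq0$ on an episode of the full duration $10\epsilon^{-11}$. If every $\bar n_j$ is within $\epsilon^{3/2}$ of an integer, then (\ref{eq:chi}) and $a\notin\mathcal A$ give $|\mathcal P(a,n)|\geq1-O(\epsilon^{1/2})$. So $G\leq0$ throughout.

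Otherwise, take $j$ with ${\rm dist}(\bar n_j,\Z)>\epsilon^{3/2}$. The function $\varphi$ increases by at least $2\pi$. Regard $\phi_j$ as a function of $\varphi$. By (\ref{eq:phase}), $\phi_j(\varphi+\pi)-\phi_j(\varphi)=\pi\bar n_j+O(\epsilon^4)$, so
\[
|\sin\phi_j(\varphi)|+|\sin\phi_j(\varphi+\pi)|\geq|\sin(\pi\bar n_j+O(\epsilon^4))|\geq\epsilon^{3/2}.
\]
The main factor in (\ref{eq:clock}) is $\pi$-periodic, so $\int\sin^2\phi_j\,d\tau\geq\epsilon^3$. This outweighs $\int\chi^4d\tau=O(\epsilon^4)$, and again $\int G\,dt\leq0$.

Next, on any episode, $G\leq\chi^{28}$ gives $\int G\,dt\leq O(\epsilon^{17})\leq10\epsilon^{13}\leq1$. In particular, $\int(G-|\Delta|)\,dt\leq0$ on an episode with $\int|\Delta|\,dt=10\epsilon^{13}$.

Now take a path on $[0,T]$ and a number $\chi_0>0$. Whenever no episode is running and $\chi\geq\chi_0$, start an episode at the current value of $n$. Continue it until one of its two limits is reached, or until time $T$. There are finitely many episodes. All but the last contribute at most $0$ to $\int(G-|\Delta|)\,dt$, and the last contributes at most $1$. Outside the episodes, $G\leq\chi_0^{28}$. Letting $\chi_0\to0$, we get $\int_0^T(G-|\Delta|)\,dt\leq1$.

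Let $U(\theta)$ be the supremum of this integral over all $T\geq0$ and all paths from $\theta$. Then $0\leq U\leq1$. Concatenating paths gives
\[
U(\theta(t_1))\geq\int_{t_1}^{t_2}(G-|\Delta|)\,dt+U(\theta(t_2)),\qquad t_1\leq t_2.
\]
For a segment traversed in a time that tends to $0$, this shows that $U$ is $1$-Lipschitz. For a general path, it gives the differential inequality.
\end{proof}

\begin{lemma}\label{le:yes}
If $a\in\mathcal A$, there are $\theta^\ast\in\mathbb T$ and $b,b'\in(0,1]$ such that every path from $\theta^\ast$ with $|\Delta|\leq b$ satisfies
\[
G\leq b,\qquad \int_{t_1}^{t_2}G\,dt\geq b'(t_2-t_1)-1\quad\text{for }t_1\leq t_2.
\]
\end{lemma}
\begin{proof}
Choose $\bar n\in\Z^k$ with $\mathcal P(a,\bar n)=0$. Let $\theta^\ast$ have $\phi_0=\dots=\phi_k=0$ and $n=\bar n$, and put $b=\epsilon^{24}$. We may extend the path to all $t\geq0$ with zero defect. Put
\[
y_j=\begin{pmatrix}y_{j1}\\y_{j2}\end{pmatrix}=\begin{pmatrix}\phi_j-\bar n_j\phi_0\\ \epsilon^{-4}(n_j-\bar n_j)\end{pmatrix},\qquad Y=\begin{pmatrix}-2&1\\-2&0\end{pmatrix}.
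\]
The eigenvalues of $Y$ are $-1\pm\ii$. So there is a fixed norm on $\R^2$ in which $\|I+\pi\epsilon^4Y\|\leq1-\epsilon^4$.

Suppose that $\|y_j\|\leq\epsilon^3$ for all $j$ at some time, as is the case initially. Then an episode at $\bar n$ starts at this time. Run it until $\varphi$ has increased by $\pi$, and write $y_j^0$ for the starting value. By (\ref{eq:phase}), (\ref{eq:freq}) and $|\bar n_j|\leq1/\epsilon$, we have $y_j=y_j^0+O(\epsilon^4)$ throughout. By (\ref{eq:clock}), $\int\sin^2\phi_0\,d\tau=O(\epsilon^{10})$, and hence $\int|\sin\phi_0|\,d\tau=O(\epsilon^5)$. Moreover,
\[
\phi_j\equiv y_{j1}+O(\epsilon^{-1}|\sin\phi_0|)\pmod\pi.
\]
It follows that
\begin{align}
\int\sin2\phi_j\,d\tau=2\pi y_{j1}^0+O(\epsilon^4),\qquad\int\sin^2\phi_j\,d\tau=O(\epsilon^6).\label{eq:lock}
\end{align}
By (\ref{eq:phase}), (\ref{eq:freq}) and (\ref{eq:lock}), the final value of $y_j$ is $(I+\pi\epsilon^4Y)y_j^0+O(\epsilon^8)$. Its norm is again at most $\epsilon^3$.

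The whole path is thus a succession of such episodes, each of duration at most $4\epsilon^{-11}$. On them $G\leq\chi^{28}\leq b$, and $\mathcal P(a,n)=O(\epsilon^5)$ by (\ref{eq:chi}). By (\ref{eq:lock}), a whole episode contributes at least $\epsilon^{17}$ to $\int G\,dt$, and a part of one contributes at least $-O(\epsilon^{19})$. So we can take $b'=\epsilon^{28}/4$.
\end{proof}

\section{A cubic vector field}\label{sec:cubic}
We give $\C^d$ the real inner product $\langle\zeta,\zeta'\rangle=\re\sum_\alpha\bar\zeta_\alpha\zeta'_\alpha$. A map $\C^d\to\C^d$ is a {\it resonant cubic} if its components are linear combinations of monomials $\zeta_\alpha\zeta_{\alpha'}\bar\zeta_{\alpha''}$.

Let $D\geq1$ bound the degrees of $F$ and $G$ in each angle. Index the coordinates of $\C^d$ by $\alpha\in\{0,\dots,D\}^{2k+1}$, so that $d=(D+1)^{2k+1}$. Put $\iota(\theta)=d^{-1/2}(e^{\ii\alpha\cdot\theta})_\alpha$. In the Fourier expansions of $G$ and of the components of $F$, replace $e^{\ii\nu\cdot\theta}$ by $d\,\zeta_{\nu^+}\bar\zeta_{\nu^-}$, where $\nu^\pm$ are the positive and negative parts of $\nu$. This gives Hermitian forms $\hat G$ and $\hat F=(\hat F_l)$ with $\hat G\circ\iota=G$ and $\hat F\circ\iota=F$.

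With $e_l$ the unit multi-indices, define
\[
\Psi(\zeta)=\sum_\alpha(|\zeta_\alpha|^2-|\zeta_0|^2)^2+\sum_{\alpha,l:\ \alpha_l<D}|\zeta_{\alpha+e_l}\zeta_0-\zeta_\alpha\zeta_{e_l}|^2.
\]
This quartic is invariant under the rotations $\zeta_\alpha\mapsto e^{\ii(\varphi+\alpha\cdot\theta)}\zeta_\alpha$. For a rational $\gamma\in(0,1]$, define the resonant cubic $f=f_s$ by
\begin{align}
f(\zeta)_\alpha=\ii\bigl(\alpha\cdot\hat F(\zeta)\bigr)\zeta_\alpha-(\nabla\Psi(\zeta))_\alpha+\gamma\hat G(\zeta)\zeta_\alpha.\label{eq:f}
\end{align}
Its coefficients lie in $\Q(\ii)[s]$. The first term reproduces the flow on $\mathbb T$. The second pulls nearby directions toward the embedded torus, and the third makes $\gamma G$ the radial growth rate there.

For a unit vector $\omega$, put $\xi=\Psi(\omega)^{1/2}$. This is a Lipschitz function of $\omega$. Let $\nabla_0\Psi$ be the part of $\nabla\Psi$ tangent to the unit sphere.

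\begin{lemma}\label{le:geom}
On the unit sphere, $|\nabla\Psi|=O(\xi)$. There are $\xi_0,c>0$ such that, where $\xi\leq2\xi_0$, the angles $\theta_l(\omega)=\arg(\omega_{e_l}/\omega_0)$ are smooth and
\[
\omega=e^{\ii\arg\omega_0}\iota(\theta(\omega))+O(\xi),\qquad|\nabla_0\Psi(\omega)|\geq c\xi.
\]
\end{lemma}
\begin{proof}
The first claim holds because $\Psi$ is a sum of squares of polynomials. The first sum in $\Psi$ gives $|\omega_\alpha|=d^{-1/2}+O(\xi)$. The second then gives $\omega_{\alpha+e_l}=e^{\ii\theta_l}\omega_\alpha+O(\xi)$, and the formula for $\omega$ follows by induction on $\alpha$. Call its main term $\omega^\circ$. Both $\Psi$ and $\nabla\Psi$ vanish at $\omega^\circ$, so Taylor's formula gives $\langle\nabla\Psi(\omega),\omega-\omega^\circ\rangle=2\xi^2+O(\xi^3)$. Hence $|\nabla\Psi|$ is at least a constant times $\xi$ for small $\xi$. Its radial part is only $4\xi^2$.
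\end{proof}

Let $L\geq2$. A path $\zeta(t)$ in $\C^d\setminus\{0\}$ is {\it $L$-admissible} if
\begin{align}
\dot\zeta=f(\zeta)+\ii\Omega(t)\zeta+r(t),\qquad |r|\leq L|\zeta|^5,\qquad\langle\zeta,r\rangle\leq-|\zeta|^6/L,\label{eq:adm}
\end{align}
where $\Omega(t)$ is real and otherwise arbitrary.

\begin{lemma}\label{le:dich}
For every $L\geq2$ there is a rational $\gamma>0$ such that the following holds for all $a\geq a_0$ and $s=1/a$.

{\rm(a)} If $a\notin\mathcal A$, every $L$-admissible path satisfies $|\zeta(t)|\leq2|\zeta(0)|$. If it is defined for all $t\geq0$, it tends to $0$.

{\rm(b)} If $a\in\mathcal A$, there are a unit vector $\omega^\ast$ and $r^\ast,c^\ast\in(0,1)$ as follows. Every $L$-admissible path from $r'\omega^\ast$, where $0<r'\leq r^\ast$, satisfies $c^\ast r'\leq|\zeta(t)|\leq1$. If it is defined for all $t\geq0$, then $|\zeta(t)|\geq r^\ast$ for some $t$.
\end{lemma}
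\begin{proof}
The positive constants $c,K,K_1,\dots$ below do not depend on $a$ or $\gamma$. Put $\rho=|\zeta|^2$, $\omega=\zeta/|\zeta|$ and $\theta=\theta(\omega)$. A prime denotes the derivative in the time $\tau=\int\rho\,dt$. The term $\ii\Omega\zeta$ affects none of $\rho,\xi,\theta$. The first term of (\ref{eq:f}) affects neither $\rho$ nor $\xi$, and the last affects only $\rho$. Therefore
\begin{align}
-L\rho\leq(\log|\zeta|)'-\gamma\hat G(\omega)+4\xi^2\leq-\rho/L,\label{eq:rad}
\end{align}
and $(\xi^2)'=-|\nabla_0\Psi|^2+O(\xi\rho)$. By Lemma \ref{le:geom}, almost everywhere on $\{\xi\leq2\xi_0\}$,
\begin{align}
\xi'\leq-c\xi+K\rho,\qquad|\theta'-F(\theta)|\leq K(\xi+\rho),\qquad|\hat G(\omega)-G(\theta)|\leq K\xi.\label{eq:near}
\end{align}

(a) Multiply the function $U(\theta(\omega))$ from Lemma \ref{le:no} by the piecewise linear cutoff in $\xi$ that equals $1$ for $\xi\leq\xi_0$ and $0$ for $\xi\geq2\xi_0$. Call the product $\hat U$. Then, almost everywhere,
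\[
\hat U'\leq-\hat G(\omega)+K_1(\xi+\rho).
\]
For $\xi<\xi_0$, this follows from Lemma \ref{le:no} and (\ref{eq:near}). For $\xi\geq\xi_0$, it holds because $|\hat U'|+|\hat G|=O(1+\rho)$.

Let $V=\log|\zeta|+\gamma_1\min(\xi,\xi_0)+\gamma\hat U$. Then
\[
V'\leq-4\xi^2-\gamma_1c\,\xi\,1_{\{\xi<\xi_0\}}-\rho/L+\gamma_1K\rho+\gamma K_1(\xi+\rho).
\]
Choose first $\gamma_1>0$ and then $\gamma$ so small that $V'\leq-\rho/(2L)$ and $\gamma_1\xi_0+\gamma\leq\log2$. For $t_1\leq t_2$ we obtain
\[
|\zeta(t_2)|\leq2|\zeta(t_1)|\exp\Bigl(-\frac1{2L}\int_{t_1}^{t_2}|\zeta|^4dt\Bigr).
\]
On $[0,\infty)$, this forces $\liminf|\zeta|=0$, and then $\zeta\to0$.

(b) Take $\theta^\ast,b,b'$ from Lemma \ref{le:yes}. Put $\omega^\ast=\iota(\theta^\ast)$ and $\rho_1=b/K_2$, with $K_2\geq1$ large. Suppose that $\rho(0)<\rho_1$. As long as $\rho\leq\rho_1$, (\ref{eq:near}) and $\xi(0)=0$ give $\xi\leq K\rho_1/c\leq\xi_0$ and $|\theta'-F(\theta)|\leq b$. So Lemma \ref{le:yes} applies. If $\rho$ reached $\rho_1$, then (\ref{eq:rad}) would give
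\[
(\log|\zeta|)'\leq\gamma(K_2+K^2/c)\rho_1-\rho_1/L<0
\]
at that moment, provided that $\gamma$ is small. Thus $\rho<\rho_1\leq1$ at all times.

For a large constant $K_3$, (\ref{eq:rad}) and (\ref{eq:near}) also give $(\log|\zeta|-K_3\xi)'\geq\gamma G(\theta)-K_4\rho$. Put $(r^\ast)^2=\min\{\rho_1/2,\gamma b'/(2K_4)\}$. On any interval $[\tau_1,\tau_2]$ on which $|\zeta|\leq r^\ast$, Lemma \ref{le:yes} shows that $\log|\zeta|$ increases by at least $\gamma b'(\tau_2-\tau_1)/2-K_5$. This gives the lower bound with $c^\ast=e^{-K_5}$. The lower bound implies $\tau\to\infty$ as $t\to\infty$, and the last claim follows.
\end{proof}

\section{Construction of the stochastic matrix}\label{sec:matrix}
\subsection{Definition of $q$}
Form $8^d$ vectors in $\C^d$ by choosing each coordinate from the list $(0,0,0,0,1,\ii,-1,-\ii)$, keeping repetitions. With each such vector $c_j$, include also its double $c_{j'}=2c_j$, and call $(j,j')$ a {\it pair}. This gives $M=2\cdot8^d$ vectors. Write $c_j(\zeta)=\sum_\alpha c_{j\alpha}\zeta_\alpha$, and define
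\[
S:\C^d\to\R^M,\qquad S\zeta=(\re c_j(\zeta))_j.
\]
Let $E$ be the range of $S$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Every $u\in E$ satisfies $u_{j'}=2u_j$ on each pair. A real-linear map $B:\R^M\to\C^d$ has the form $Bu=\sum_ju_jb_j$ with $b_j\in\C^d$. Associate with it the resonant cubic
\[
\mathcal T_B(\zeta)=\sum_j|c_j(\zeta)|^2c_j(\zeta)\,b_j.
\]

\begin{lemma}\label{le:lin}
{\rm(a)} We have $\sum_jc_j(\zeta)^2=0$. A positive rational multiple $B_0$ of the adjoint of $S$ satisfies $B_0S=I$ and $\mathcal T_{B_0}(\zeta)=\beta|\zeta|^2\zeta$, with $\beta$ rational.

{\rm(b)} There is a linear map $g\mapsto B_g$, defined over $\Q(\ii)$, such that $B_gS=0$ and $\mathcal T_{B_g}=g$ for every resonant cubic $g$.
\end{lemma}
\begin{proof}
(a) The family $(c_j)$ is invariant under multiplication by $\ii$, which gives the first identity. Over the $8^d$ original vectors, the averages of $|c_j(\zeta)|^2$ and $|c_j(\zeta)|^4$ are $|\zeta|^2/2$ and $|\zeta|^4/2$. Hence $|S\zeta|^2$ is a positive rational multiple of $|\zeta|^2$. The adjoint of $S$ has $b_j=\bar c_j$, and its cubic is $\frac14\nabla\sum_j|c_j(\zeta)|^4$.

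(b) On $\{0,\pm1,\pm\ii\}$ we have $\bar c=c^3$ and $c^5=c$. The functions $c_\alpha c_{\alpha'}\bar c_{\alpha''}$, with $\{\alpha,\alpha'\}$ unordered, thus reduce to distinct monomials of degree at most $4$ in each variable. So they are linearly independent on $\{0,\pm1,\pm\ii\}^d$. Equivalently, the polynomials $|c_j(\zeta)|^2c_j(\zeta)$ span all monomials $\zeta_\alpha\zeta_{\alpha'}\bar\zeta_{\alpha''}$. On a pair, the choice $b_j=-2b$, $b_{j'}=b$ contributes $0$ to $BS$ and $6|c_j(\zeta)|^2c_j(\zeta)b$ to $\mathcal T_B$.
\end{proof}

From now on, $B$ ranges over the maps with $BS=I$. Put
\[
A=S\,\ii B-(I-SB).
\]
Then $AS=S\,\ii$ and $BA=\ii B$, and $A=-I$ on $\ker B$. In particular, $A$ is regular. For $B=B_0$, the map $S\,\ii B_0$ is skew-symmetric and $I-SB_0=\Pi$. So the corresponding matrix $A_0$ satisfies
\begin{align}
{}^twA_0w=-|\Pi w|^2,\qquad\Pi A_0=-\Pi.\label{eq:diss}
\end{align}

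Let $h=2M$. This number does not depend on $\delta$. Given $\delta<1/2$, fix a rational $\kappa\in(0,1/4]$ with $1/(2+2\kappa)>\delta$. Write the coordinates of $x\in\R^h$ as $x_j^\pm$, and put
\[
m_j=\frac{x_j^++x_j^-}2,\qquad v_j=\frac{x_j^+-x_j^-}2,\qquad\bar m=\frac1M\sum_jm_j.
\]
For $\eta>0$, define the matrix $q$ by
\begin{align}
(1+\kappa)(qx)_j^\pm=m_j+\kappa\bar m\mp\eta(Av)_j.\label{eq:q}
\end{align}
Then $q\bm1=\bm1$, and $q$ is regular because $A$ is. The term $\kappa\bar m$ adds $\kappa/h$ to every entry of $(1+\kappa)q$. So for $(\eta,B)$ near $(0,B_0)$, all entries are positive and $q_{ii}>1/(2+2\kappa)\geq2/5$. Thus $q\in\mathcal Q(h,\delta)$.

Put $u=\frac12\log(x^+/x^-)$ and $w=\tanh u$, so that $v=mw$. In the time $\tau=\eta t/(1+\kappa)$, equation (\ref{eq:LV}) becomes
\begin{align}
\frac{du}{d\tau}=Av,\qquad\eta\frac{d\log m_j}{d\tau}=1-m_j+\kappa(1-\bar m)+\eta w_j(Av)_j.\label{eq:um}
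\end{align}
The point $x=\bm1$ corresponds to $u=0$, $m=\bm1$.

\subsection{Every orbit comes close to $\bm1$}
\begin{lemma}\label{le:global}
Let $\mathcal U$ be a neighborhood of $\bm1$. If $(\eta,B)$ is close enough to $(0,B_0)$ and $\eta>0$, then every approximate solution eventually stays in $\mathcal U$.
\end{lemma}
\begin{proof}
Consider $dw/d\tau=(\bm1-w^2)A_0w$ on the closed invariant cube $[-1,1]^M$, and put $\mathcal D(w(0))=\int_0^1|\Pi w|^2d\tau$. This function is continuous. We claim that it vanishes only at $0$.

If $\mathcal D=0$, then $w$, $dw/d\tau$ and $A_0w$ lie in $E$ on $[0,1]$. On each pair this gives
\[
(1-4w_j^2)(A_0w)_j=(1-w_j^2)(A_0w)_j.
\]
Hence $w_j^2\,dw_j/d\tau=0$, and $w_j$ is constant. Since $|w_j|=|w_{j'}|/2\leq1/2$, we get $(A_0w)_j=0$, and so also $(A_0w)_{j'}=0$. Thus $A_0w=0$ and $w=0$, as claimed.

Now take an approximate solution. The implied constants below do not depend on it or on $(\eta,B)$. Since $q_{ii}\geq2/5$, eventually $x_i\leq3$. Let $\ell=\limsup\max_j|m_j-1|$. Comparing the second equation of (\ref{eq:um}) with a logistic equation gives $\ell\leq\kappa\ell+O(\eta)$, so $\ell=O(\eta)$. With $\varepsilon=\eta+\|B-B_0\|$, we therefore have $du/d\tau=A_0w+O(\varepsilon)$ for large $\tau$.

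Let $H(u)=\sum_j\log\cosh u_j$. By (\ref{eq:diss}), $dH/d\tau=-|\Pi w|^2+O(\varepsilon)$. So $H$ grows by at most $O(\varepsilon)$ within a unit of time. Gronwall's inequality on the cube gives
\[
H(u(\tau+1))-H(u(\tau))\leq-\mathcal D(w(\tau))+O(\varepsilon).
\]
Fix $H_0>0$. Where $H\geq H_0$, the vector $w$ is bounded away from $0$, so $\mathcal D$ is bounded below by a positive constant. For small $\varepsilon$, it follows that eventually $H\leq2H_0$. Together with $\ell=O(\eta)$, this proves the lemma.
\end{proof}

\subsection{Taylor expansion about $\bm1$}
We use the center manifold theorem and the reduction principle, with parameters.

\medskip
\noindent{\bf Theorem B} (\cite{sho,pal}; see also \cite[Chapter 5]{kuz}) {\it Let $X(x,\lambda)$ be a $C^r$ family of vector fields, $3\leq r<\infty$, with $X(0,\lambda)=0$. Suppose that $D_xX(0,\lambda_0)$ has no eigenvalue with positive real part. Then, near $(0,\lambda_0)$, there are locally invariant manifolds $W_\lambda$ that contain all nearby equilibria. They are graphs over the center subspace of $D_xX(0,\lambda_0)$, jointly $C^{r-1}$ in the point and in $\lambda$, and $W_{\lambda_0}$ is tangent to that subspace. There is a homeomorphism of a neighborhood of $(0,\lambda_0)$ that preserves $\lambda$, is the identity on each $W_\lambda$, and conjugates the local flow to the product of the flow on $W_\lambda$ and $\dot y=-y$.}
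\medskip

\begin{lemma}\label{le:local}
There are $L\geq2$, $r_0>0$ and a compact neighborhood $\mathcal U$ of $\bm1$ such that the following holds for all $(\eta,B)$ near $(0,B_0)$ with $\eta>0$. Near $\bm1$, the flow {\rm(\ref{eq:um})} is topologically conjugate to the product of a linear contraction on $\{|y|<r_0\}$ and the equation
\begin{align}
\frac{d\zeta}{d\tau}=\ii\zeta-\frac{\ii}8\,\frac{1+\ii\eta}{1+2\ii\eta}\,\mathcal T_B(\zeta)+r(\zeta),\qquad|\zeta|<r_0,\label{eq:nf}
\end{align}
where $r$ is $C^1$ and
\begin{align}
|r(\zeta)|\leq\frac L2|\zeta|^5,\qquad\langle\zeta,r(\zeta)\rangle\leq-\frac2L|\zeta|^6.\label{eq:rem}
\end{align}
The conjugacy maps $\bm1$ to the origin, and $\mathcal U$ into $\{|\zeta|<r_0/2,\ |y|<r_0\}$.
\end{lemma}
\begin{proof}
{\it Reduction.} Multiply the vector field (\ref{eq:um}) by $\eta$. It becomes analytic in $(u,m,\eta,B)$, including at $\eta=0$. There the center subspace is the $u$-space, and all points with $m=\bm1$ are equilibria. Theorem B gives a $C^{12}$ graph $m=m(u,\eta,B)$ with $m(u,0,B)=\bm1$. On it,
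\[
du/d\tau=A\bigl(m(u,\eta,B)\tanh u\bigr).
\]
This family is again $C^{12}$ at $\eta=0$, and its center subspace at $(0,B_0)$ is $E$. A second application of Theorem B gives a family of invariant manifolds of dimension $2d$, on which $\zeta=Bu$ is a coordinate. Composing the two conjugacies gives a product structure on a neighborhood that is uniform in the parameters. On the manifold, $d\zeta/d\tau=\ii Bv$.

{\it Third order.} Let $\eta>0$. The linearization of (\ref{eq:um}) has the eigenvalues $\pm\ii$ on $E$, and negative eigenvalues on $\ker B$ and on the $m$-space. The tangent space of our manifold is an invariant graph over $E$, so it equals $E$. Thus $u=S\zeta+O(|\zeta|^2)$ and $m=\bm1+m^{(2)}(\zeta)+O(|\zeta|^3)$, with $m^{(2)}$ quadratic.

Let $\partial$ denote differentiation along the field $\ii\zeta$. The quadratic terms in (\ref{eq:um}) give
\[
\eta\,\partial m_j^{(2)}+m_j^{(2)}+\kappa\bar m^{(2)}=\frac\eta2\re\bigl(\ii c_j(\zeta)^2\bigr).
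\]
The solution is unique, since $\partial$ has purely imaginary spectrum on quadratic forms. Because $\sum_jc_j(\zeta)^2=0$, it is
\[
m_j^{(2)}=\re\bigl(\nu c_j(\zeta)^2\bigr),\qquad\nu=\frac{\ii\eta}{2(1+2\ii\eta)}.
\]
Consequently
\[
d\zeta/d\tau=\ii\zeta+\ii B\Bigl(m^{(2)}S\zeta-\frac13(S\zeta)^3\Bigr)+O(|\zeta|^4).
\]
Substitute $(S\zeta)_j=(c_j(\zeta)+\overline{c_j(\zeta)})/2$. The resonant part of the cubic term is $\ii(\nu/4-1/8)\mathcal T_B$, which is the term displayed in (\ref{eq:nf}).

The linear part is $\ii\zeta$ for all parameter values. So the usual Poincar\'e substitutions remove all monomials of degrees $3,4,5$ except those of bidegree $(2,1)$ and $(3,2)$ in $(\zeta,\bar\zeta)$. They depend continuously on the parameters and do not change the resonant cubic. We obtain (\ref{eq:nf}) with $r=g_5+O(|\zeta|^6)$ uniformly. Here $g_5$ has bidegree $(3,2)$ and is continuous in $(\eta,B)$, up to $\eta=0$. It remains to prove that $\langle\zeta,g_5(\zeta)\rangle<0$ for $\zeta\neq0$ at the single parameter value $(0,B_0)$.

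{\it Fifth order.} At this value, $du/d\tau=A_0\tanh u$. The equation has no quadratic term, so $\Pi u=O(|\zeta|^3)$ on the center manifold. Let $u^{(3)}$ and $w^{(3)}$ be the cubic terms of $\Pi u$ and $\Pi\tanh u$. By (\ref{eq:diss}),
\begin{align}
w^{(3)}=u^{(3)}-\frac13\Pi(S\zeta)^3,\qquad\partial u^{(3)}=-w^{(3)}.\label{eq:third}
\end{align}
Expand $H=H_2+\dots+H_6+O(|\zeta|^7)$ on the manifold, where $H_2=|S\zeta|^2/2=c|\zeta|^2$ with $c>0$. The cubic term of (\ref{eq:nf}) is now $-\ii\beta|\zeta|^2\zeta/8$. So the terms of degree $6$ in $dH/d\tau=-|\Pi\tanh u|^2$ are
\[
2c\langle\zeta,g_5(\zeta)\rangle-\frac\beta8|\zeta|^2\partial H_4+\partial H_6=-|w^{(3)}|^2.
\]
Average over the circle $\{e^{\ii\varphi}\zeta\}$. The first term is constant on it, and the next two have mean zero. Hence $\langle\zeta,g_5(\zeta)\rangle<0$ unless $w^{(3)}$ vanishes on the whole circle.

In that case, (\ref{eq:third}) shows that $u^{(3)}$ is constant on the circle. Being odd, it is zero, so $(S\zeta)^3\in E$. On each pair this says $8(S\zeta)_j^3=2(S\zeta)_j^3$. Therefore $S\zeta=0$ and $\zeta=0$.

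By continuity, (\ref{eq:rem}) holds with fixed $L$ and $r_0$ for all nearby parameters. The conjugacy is jointly continuous in the point and the parameters, which gives $\mathcal U$.
\end{proof}

\subsection{Proof of Theorem \ref{th:family}}
Take $L,r_0,\mathcal U$ from Lemma \ref{le:local}, and then $\gamma$ from Lemma \ref{le:dich}. This fixes the family $f_s$. For a rational $\eta>0$, put
\[
B(s)=B_0+B_g,\qquad g(\zeta)=\frac{1+2\ii\eta}{1+\ii\eta}\bigl(\beta|\zeta|^2\zeta+8\ii\eta f_s(\zeta)\bigr)-\beta|\zeta|^2\zeta.
\]
By Lemma \ref{le:lin}, $B(s)S=I$, and $B(s)=B_0+O(\eta)$ uniformly for $s\in[0,1]$. Fix $\eta$ so small that $\sqrt\eta<r_0/4$, that Lemmas \ref{le:global} and \ref{le:local} apply for all these $s$, and that the matrix $q(s)$ of (\ref{eq:q}) lies in $\mathcal Q(h,\delta)$. Its entries belong to $\Q[s]$.

Equation (\ref{eq:nf}) now reads
\begin{align}
d\zeta/d\tau=\eta f_s(\zeta)+\ii(1-\beta|\zeta|^2/8)\zeta+r(\zeta).\label{eq:final}
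\end{align}
Put $\tilde\zeta=\zeta/\sqrt\eta$ and use the time $\eta^2\tau$. This removes the factor $\eta$ and preserves (\ref{eq:rem}). So every nonzero solution $\tilde\zeta$ is $L$-admissible, with a factor $2$ to spare in both inequalities of (\ref{eq:adm}).

\medskip
{\it The case $a\notin\mathcal A$.} By Lemma \ref{le:dich}(a), the origin is stable for (\ref{eq:final}), and every solution with $|\zeta(0)|<r_0/2$ tends to it. By Lemma \ref{le:local}, the point $\bm1$ is asymptotically stable and its basin contains the compact set $\mathcal U$. The attraction is therefore uniform on $\mathcal U$.

Let $x(t)$ be an approximate solution, and let $\mathcal F_T$ be the time-$T$ map of (\ref{eq:LV}). By Lemma \ref{le:global}, eventually $x(t)\in\mathcal U$. For fixed $T$, Gronwall's inequality gives $x(t+T)=\mathcal F_T(x(t))+o(1)$. Letting first $t\to\infty$ and then $T\to\infty$, we obtain $x(t)\to\bm1$. This applies to the solutions of (\ref{eq:LV}), which are bounded. By Lemma \ref{le:poly}, it also gives $Nz^N\to\bm1$ for every $z^0\in(0,1/2]^h$.

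\medskip
{\it The case $a\in\mathcal A$.} Letting $r'\to0$ in Lemma \ref{le:dich}(b) shows that $\bm1$ is unstable. Let $x^\ast$ be the point with coordinates $\tilde\zeta=r^\ast\omega^\ast$, $y=0$. Let $\mathcal K$ be the set of points with
\[
c^\ast r^\ast\leq|\tilde\zeta|\leq1,\qquad|y|\leq r_0/2.
\]
It is a compact subset of the open positive orthant, and $\bm1\notin\mathcal K$. Fix $T>0$ so small that orbits from $\mathcal K$ stay in the domain of the conjugacy, with $|\tilde\zeta|>c^\ast r^\ast/2$, up to time $T$.

We claim that there is $\varepsilon>0$ such that every sequence with
\begin{align}
|x_0-x^\ast|<\varepsilon,\qquad|x_{l+1}-\mathcal F_T(x_l)|<\varepsilon,\quad l=0,1,\dots,\label{eq:pseudo}
\end{align}
stays in $\mathcal K$. Suppose that $x_0,\dots,x_l\in\mathcal K$. The conjugacy is uniformly continuous on compact sets. So, up to step $l+1$, the jumps in the coordinates $(\tilde\zeta,y)$ tend to zero with $\varepsilon$, uniformly in $l$. The contraction keeps $|y|\leq r_0/2$.

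For $\tilde\zeta$, replace the initial point by $r^\ast\omega^\ast$, which changes the first jump only slightly. Then spread each jump linearly over the preceding time interval. The resulting path solves the rescaled equation (\ref{eq:final}) up to a uniformly small additional term, and it stays in $\{|\tilde\zeta|\geq c^\ast r^\ast/4\}$. Because of the spare factor $2$, it is $L$-admissible when $\varepsilon$ is small. Lemma \ref{le:dich}(b) now gives $x_{l+1}\in\mathcal K$, which proves the claim.

Take $N_0$ large, and let $z^0=x_0/N_0$ with $|x_0-x^\ast|<\varepsilon$. These vectors form an open subset of $(0,1/2)^h$. By Lemma \ref{le:poly} and Gronwall's inequality, the points $x_l=x(\log N_0+lT)$ satisfy (\ref{eq:pseudo}). If $Nz^N$ had a limit, then $x(t)$ would have the same limit $x^\infty\in\mathcal K$. Since $\log x(t)$ would converge, we would have $qx^\infty=\bm1$. As $q$ is regular, $x^\infty=\bm1$, a contradiction. The same argument applies to the solution of (\ref{eq:LV}) from $x^\ast$.\hfill$\blacksquare$

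\section{Examples}
\begin{example}\rm
The channel $\Phi^{(4)}$ of \cite{nak2} has $r_{ii}\approx-0.221$, $r_{ii'}\approx0.108$ for $i\neq i'$, and $\sigma_i\approx212.8$ on its three type-II indices. It violates (i), so the theorem of \cite{nak2} does not cover it. Since (iii) holds, Theorem \ref{th:pos}(b) gives $N\mu_i^N\to\sigma_i$ for (\ref{eq:mu}) from every small positive initial vector. This agrees with the computation reported there.
\end{example}

\begin{example}\rm
Let $h=2$, $q_{11}=q_{22}=\delta\in(0,1/2)$ and $q_{12}=q_{21}=1-\delta$. Then $(qz)_2-(qz)_1=(1-2\delta)(z_1-z_2)$. If $z_1^0>z_2^0$, the ratio $z_1^N/z_2^N$ increases, so $q$ is not convergent. Here a negative eigenvalue of $q$ reveals the failure. For the family $q(s)$, eigenvalues reveal nothing. By (\ref{eq:q}), the eigenvalues of $(1+\kappa)q(s)$ are $1+\kappa$, $1$, $\eta$ and $\pm\ii\eta$ for every $s$. The nonreal ones also show, by (\ref{eq:schur}), that $q(s)$ does not come from a channel.
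\end{example}

\section{Conclusion and future issues}
We have shown that the constant $1/2$ of \cite{nak2} separates two regimes for regular stochastic matrices. When all diagonal entries are at least $1/2$, we have $Nz^N\to\bm1$ for every initial vector in $(0,1/2]^h$. Under any weaker lower bound, this property is undecidable in a fixed large dimension, and so is global stability of the associated competitive Lotka-Volterra equation. For matrices that come from channels of full row rank and satisfy (iii), the symmetry (\ref{eq:schur}) takes the place of the diagonal condition.

Our dimension $h=4\cdot8^d$ is very large, and we have not tried to reduce it. We leave open the smallest dimension in which undecidability occurs. We also leave open whether it persists when all eigenvalues of $q$ have positive real part.

\begin{thebibliography}{99}
\bibitem{and} G. P. Andrade, R. Frongillo and G. Piliouras, ``No-regret learning in games is Turing complete,'' Proc. ACM Conf. Economics and Computation, 2023.
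\bibitem{ari} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' IEEE Trans. Inf. Theory, vol. 18, pp. 14--20, 1972.
\bibitem{arn} V. I. Arnold, contribution to ``Problems of present day mathematics,'' in Mathematical Developments Arising from Hilbert Problems, Proc. Sympos. Pure Math., vol. 28, AMS, 1976.
\bibitem{bla} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' IEEE Trans. Inf. Theory, vol. 18, pp. 460--473, 1972.
\bibitem{blo} V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' J. Comput. System Sci., vol. 62, pp. 442--462, 2001.
\bibitem{goh} B. S. Goh, ``Global stability in many-species systems,'' Amer. Naturalist, vol. 111, pp. 135--143, 1977.
\bibitem{hof} J. Hofbauer and K. Sigmund, Evolutionary Games and Population Dynamics, Cambridge Univ. Press, 1998.
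\bibitem{ily} Yu. S. Il'yashenko, ``Analytic unsolvability of the stability problem and the problem of topological classification of the singular points of analytic systems of differential equations,'' Math. USSR-Sbornik, vol. 28, 1976.
\bibitem{koz} V. Kozlov and S. Vakulenko, ``On chaos in Lotka-Volterra systems: an analytical approach,'' Nonlinearity, vol. 26, 2013.
\bibitem{kuz} Yu. A. Kuznetsov, Elements of Applied Bifurcation Theory, 3rd ed., Springer, 2004.
\bibitem{mat} Yu. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.
\bibitem{nak1} K. Nakagawa, Y. Takei, S. Hara and K. Watabe, ``Analysis of the convergence speed of the Arimoto-Blahut algorithm by the second-order recurrence formula,'' IEEE Trans. Inf. Theory, vol. 67, pp. 6810--6831, 2021.
\bibitem{nak2} K. Nakagawa, Y. Takei and S. Hara, ``On a proof of the convergence speed of a second-order recurrence formula in the Arimoto-Blahut algorithm,'' arXiv:2209.04961, 2022.
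\bibitem{pal} K. J. Palmer, ``Linearization near an integral manifold,'' J. Math. Anal. Appl., vol. 51, pp. 243--255, 1975.
\bibitem{pol} P. Pol\'a\v cik, ``Complicated dynamics in scalar semilinear parabolic equations in higher space dimension,'' J. Differential Equations, vol. 89, pp. 244--271, 1991.
\bibitem{pos} ``Positivity is undecidable for polynomial maps,'' arXiv:2612.22225, 2026.
\bibitem{ric} D. Richardson, ``Some undecidable problems involving elementary functions of a real variable,'' J. Symbolic Logic, vol. 33, pp. 514--520, 1968.
\bibitem{sho} A. N. Shoshitaishvili, ``Bifurcations of topological type at singular points of parametrized vector fields,'' Funct. Anal. Appl., vol. 6, pp. 169--170, 1972.
\bibitem{tor} F. Torres de Lizaur, ``Chaos in the incompressible Euler equation on manifolds of high dimension,'' Invent. Math., vol. 228, pp. 687--715, 2022.
\bibitem{wil} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' J. Amer. Math. Soc., vol. 9, pp. 1051--1094, 1996.
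\bibitem{yu} Y. Yu, ``Squeezing the Arimoto-Blahut algorithm for faster convergence,'' IEEE Trans. Inf. Theory, vol. 56, pp. 3149--3157, 2010.
\end{thebibliography}
\end{document}
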